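# On Maximizing Many Submodular Functions: Enumeration Is Necessary, but the Relaxation Is Nearly Linear

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of making $m$ monotone submodular functions on $n$ elements large simultaneously. For constant $m$, the optimal ratio $1-1/e-\epsilon$ is known to be attainable in time $n^{\tilde O(m)}$, by enumerating part of the solution and then rounding the multilinear relaxation. We prove that the enumeration cannot be avoided, even under a cardinality constraint. The ratio $1-1/e-10^{-4}$ requires $n^{m^{\Omega(1)}}$ value queries, and it requires time $n^{\tilde\Omega(m)}$ under the Exponential Time Hypothesis. We also give a $(5/9-\epsilon)$-approximation in time $h(m,\epsilon)\,\mathrm{poly}(n)$. The approximation threshold for such running times therefore lies strictly between $1/2$ and $1-1/e$. The relaxation itself is not the obstacle: we solve it, for submodular and concave objectives together, with $\tilde O((n+m)/\epsilon^2)$ value queries in total.

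## 1 Introduction

The multilinear relaxation is the most general tool available for constrained submodular maximization, and much work has gone into making it fast. This paper asks how fast it can be made when there are many objectives.

Let $N$ be a ground set of size $n$. For $f:2^N\to\mathbb R_+$ write $f(T\mid S)=f(S\cup T)-f(S)$. The function is *monotone* if all marginals $f(j\mid S)$ are non-negative. A monotone function is *submodular* if its marginals do not increase as $S$ grows. The *multilinear extension* $F(\mathbf x)$ is the expected value of $f$ on a set that contains each $j$ independently with probability $x_j$. A polytope is *solvable* if linear functions can be optimized over it efficiently. For one objective, continuous greedy gives a $(1-1/e)$-approximation over any solvable polytope [6], and this ratio is optimal [11].

In the multiobjective problem we are given monotone submodular functions $f_1,\dots,f_m$ and a budget $p$. We are promised a set $O$ with $|O|\le p$ and $f_i(O)\ge1$ for all $i$. An *$\alpha$-approximation* outputs, with probability at least $1/2$, a set $S$ with $|S|\le p$ and $f_i(S)\ge\alpha$ for all $i$. This is the target form of maximizing $\min_i f_i(S)$, introduced by Krause et al. [15].

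Chekuri, Vondrák and Zenklusen [8] obtained the ratio $1-1/e-\epsilon$ for constant $m$, even under a matroid constraint. Their algorithm has two slow parts. It enumerates $\tilde O(m)$ elements of $O$, and for each guess it solves a multiobjective relaxation. With a view to faster algorithms, Chekuri, Jayram and Vondrák [7] described a continuous-time multiplicative weights process for that relaxation. They left its discretization and running time open. Udwani [20] removed the enumeration when the budget is much larger than $m$, and raised the question of whether it can be avoided for general matroids.

There are good reasons to expect that it can. Rounding already gives every objective the value $1-1/e$ in expectation. The known hardness for large $m$ comes from Hitting Set [15], which is solvable in time $2^m\mathrm{poly}(n)$. One might therefore hope to guess only the marginal values of the important elements, rather than their identities.

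### 1.1 Our Results

Our main result is that no such shortcut exists. Throughout, let $\alpha_0=1-1/e-10^{-4}$.

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $m$ and infinitely many $n$, every randomized $\alpha_0$-approximation for $m$ objectives under a cardinality constraint makes at least $n^{m^c}$ value queries.*

For explicitly given functions, the exponent of [8] is optimal up to logarithmic factors.

**Theorem 2.** *Suppose that the objectives are given by circuits of size $\mathrm{poly}(n)$. Then:*

- *finding an $\alpha_0$-approximation is W[1]-hard with parameter $m$;*
- *under the Exponential Time Hypothesis (ETH), there is a constant $C$ such that no deterministic $\alpha_0$-approximation runs in time $n^{O(m/\log^C m)}$.*

Running the greedy algorithm with guessed marginals gives the ratio $1/2-\epsilon$. This is not the threshold either.

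**Theorem 3.** *For every $\epsilon>0$ there is a $(5/9-\epsilon)$-approximation under a cardinality constraint that runs in time $h(m,\epsilon)\,\mathrm{poly}(n)$, where $h$ is a computable function.*

The best ratio attainable in time $h(m)\,\mathrm{poly}(n)$ thus lies in $[5/9,\alpha_0]$. We do not determine it exactly, and we have not optimized either end. The function $h$ comes from Ramsey's theorem and is very large.

Our last result concerns the relaxation of [7], in the case where all objectives are monotone.

**Theorem 4.** *Let $P\subseteq[0,1]^n$ be a solvable polytope with a known point $\mathbf u\ge\frac1n\mathbf 1$. We are given value oracles for $m$ objectives. Each is a monotone submodular $f_i:2^N\to\mathbb R_+$ or a monotone concave $g_i:[0,1]^n\to\mathbb R_+$. Suppose that some $\mathbf x^*\in P$ has all $F_i(\mathbf x^*)\ge1$ and all $g_i(\mathbf x^*)\ge1$. There is a randomized polynomial-time algorithm such that:*

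- *with probability at least $2/3$, it returns $\mathbf y\in P$ with all $F_i(\mathbf y)\ge1-1/e-\epsilon$ and all $g_i(\mathbf y)\ge1-\epsilon$;*
- *it makes $O\big(\frac{n+m}{\epsilon^2}\,\mathrm{polylog}\frac{nm}{\epsilon}\big)$ value queries, summed over all objectives.*

The point $\mathbf u$ exists whenever all singletons are feasible. The algorithm need not read the $nm$ singleton values. Its dependence on $n$ and $m$ is nearly optimal: one objective requires $\tilde\Omega(n)$ queries [16], and locating the only non-trivial objective requires $\Omega(m)$.

**Applications:** By Theorem 1, if $m$ tends to infinity with $n$, however slowly, then polynomially many queries do not give the ratio $\alpha_0$. The restriction to constant $m$ in [8] is therefore necessary, and Udwani's question has a negative answer.

In contrast, Theorem 4 and swap rounding [8] give a random independent set $S$ of any matroid with $\mathbb E f_i(S)\ge1-1/e-\epsilon$ for every $i$, using $\tilde O((n+m)/\epsilon^2)$ value queries. The entire cost of enumeration comes from requiring one set to serve all objectives.

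**Other Related Work:** For budgets $p\gg m\log^3m$, Udwani [20] obtains the ratio $1-1/e-o(1)$ with $\tilde O(mn^8)$ queries. He also obtains $(1-1/e)^2-\epsilon$ with $\tilde O(n/\epsilon^3)$ evaluations of each objective. Spaeh and Miyauchi [18] obtain $1-1/e-\epsilon$ with $O(nmp)$ queries when $p=\Omega(m\log m/\epsilon^3)$. For one objective, $\tilde O(n^2/\epsilon^4)$ queries suffice under packing constraints [7], and Terao [19] recently obtained a nearly linear bound for matroids.

Most oracle lower bounds in this area rest on symmetry [21]. Ours requires breaking a symmetry. It also uses a form of the matroid construction of Balcan and Harvey [3], and the near-transitivity idea of Raz and Safra [17].

Theorem 3 uses end-homogeneous sequences in the sense of Erdős and Rado [10], and Poisson processes as in [5]. Its accounting is related to the analysis of random-order greedy [14]. Theorem 4 follows the two-player sampling scheme of sublinear algorithms such as [9], with the logarithmic barrier used in bandit learning [22].

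## 2 Ordered instances: an idealized point of view

We begin with an idealized situation. There are many perfect solutions, which form the rows of a table. An algorithm assembles its answer from different rows, taking one element from each column.

Suppose the objective is invariant under permutations of the rows. Then this answer has value at least $1-1/e-o(1)$, because it is as good as a random choice from each column, to which the correlation gap [5] applies. Ramsey's theorem, however, only gives invariance under *order-preserving* maps. We show that this weaker invariance forces the value $5/9$ but does not force $1-1/e$.

### 2.1 A submodular function that detects order

Fix $k=10001$. For a finite totally ordered set $Z$, a *row* of $[k]\times Z$ is a set $[k]\times\{z\}$. A *diagonal* is a set $\{(1,z_1),\dots,(k,z_k)\}$ with $z_1<\dots<z_k$.

**Lemma 5.** *For every $Z$ there is a monotone submodular function $g:2^{[k]\times Z}\to[0,1]$, computable in polynomial time, that equals $1$ on every row and is less than $\alpha_0$ on every diagonal.*

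*Proof.* We perturb the standard product function by a cyclic tournament. Let $\chi(j,j)=0$. For $j\ne j'$, let $\chi(j,j')=1$ if $(j'-j)\bmod k<k/2$, and let $\chi(j,j')=-1$ otherwise. For $T,T'\subseteq[k]$ put
$$\chi(T,T')=\frac1{k^2}\sum_{j\in T,\,j'\in T'}\chi(j,j'),\qquad \mu(T)=\frac{\min\{|T|,k-|T|\}}k .$$
The row and column sums of $\chi$ vanish, so complementing either argument only changes the sign. Hence
$$|\chi(T,T')|\le\mu(T)\mu(T').\tag{1}$$

For $S\subseteq[k]\times Z$, let $S_z=\{j:(j,z)\in S\}$ and $s_z=|S_z|/k$. Define
$$Q(S)=\prod_z(1-s_z),\qquad A(S)=\sum_{z<z'}\chi(S_z,S_{z'})\prod_{w\ne z,z'}(1-s_w).$$
With $\theta=6k/(6k+1)$ and $\phi(t)=(1-\theta^t)/400$, let
$$\boxed{g_0(S)=1-Q(S)-\frac{A(S)}{200}+\phi(|S|).}$$
For small sets the curvature of $Q$ dominates that of $A/200$. The term $\phi$ takes care of the remaining sets.

*An estimate.* Let $W\subseteq Z$ satisfy $s_w<1$ for all $w\in W$, and put
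$$\pi=\prod_{w\in W}(1-s_w),\qquad \rho=\sum_{w\in W}\frac{\mu(S_w)}{1-s_w},\qquad \sigma=\sum_{w\in W}s_w .$$
We claim that
$$\frac{\pi}{200}\Big(1+2\rho+\frac{\rho^2}2\Big)\le\pi+e^{-10-\sigma/6}.\tag{2}$$
If $1-s_w=2^{-y}$, then the corresponding term of $\rho$ equals $\min\{2^y-1,1\}\le y$. So $\tau=-\ln\pi$ satisfies $\rho\le3\tau/2$, and also $\sigma\le\tau$. The left side of (2) is therefore at most $e^{-\tau}q(\tau)/200$, where $q(\tau)=1+3\tau+9\tau^2/8$.

Since $q(12)=199$, this is at most $\pi$ when $\tau\le12$. For $\tau\ge12$ the function $q(\tau)e^{-5\tau/6}$ is decreasing, so the left side is at most $e^{-10-\tau/6}$. This proves (2).

*Submodularity.* Let $a,b\notin S$ be distinct, and write $\Delta_a$ for the change caused by adding $a$. Both $Q$ and $A$ are affine in the indicator vector of each row. If $a$ and $b$ share a row, only the concave term $\phi$ contributes to $\Delta_a\Delta_bg_0$.

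Suppose that they lie in rows $z\ne z'$, and let $W=Z\setminus\{z,z'\}$. If $s_w=1$ for some $w\in W$, then $Q$ and $A$ vanish on all supersets of $S$, and again only $\phi$ contributes. Otherwise, by (1),
$$k^2\Delta_a\Delta_bQ=\pi,\qquad k^2|\Delta_a\Delta_bA|\le\pi\big(1+2\rho+\rho^2/2\big).$$
The three terms come from the pairs of rows in $A$ that contain two, one and none of $z,z'$. By (2),
$$k^2\Delta_a\Delta_b(1-Q-A/200)\le e^{-10-\sigma/6}.$$
On the other hand $|S|\le k(\sigma+2)$ and $\theta\ge e^{-1/(6k)}$, so
$$k^2\Delta_a\Delta_b\phi=-\frac{k^2\theta^{|S|}}{400(6k+1)^2}\le-\frac{e^{-1/3-\sigma/6}}{15000}.$$
Since $e^{-1/3}/15000>4.7\cdot10^{-5}>e^{-10}$, we get $\Delta_a\Delta_bg_0\le0$.

*Monotonicity.* Let $a\notin S$ lie in row $z$, and take $W=Z\setminus\{z\}$. As before, we may assume that $s_w<1$ on $W$. Then
$$k\Delta_a(1-Q)=\pi,\qquad k|\Delta_aA|\le\pi(\rho+\rho^2/2),\qquad k\Delta_a\phi\ge\frac{e^{-(\sigma+1)/6}}{2500}.$$
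By (2), $\Delta_ag_0\ge0$.

*Values.* We have $g_0(\emptyset)=0$, and $g_0=1+\phi(k)$ on a row. Let $g=\min\{1,g_0/(1+\phi(k))\}$, which is monotone and submodular. Note that
$$\sum_{j<j'}\chi(j,j')=\sum_{d=1}^{(k-1)/2}(k-2d)=\frac{(k-1)^2}4 .$$
On a diagonal, therefore, $Q=(1-1/k)^k$ and $A=Q/4$. Using $\phi(k)\le1/2400$ and $Q\ge(1-1/k)/e$, we obtain
$$g=1-Q\,\frac{1+1/800}{1+\phi(k)}\le1-\frac1e\Big(1-\frac1k\Big)\frac{2403}{2401}<\alpha_0.\qquad\square$$

We use Lemma 5 as a test. Take $k$ disjoint classes of elements, where each element carries a symbol from $Z$. For each ordering of the classes, map an element of the $j$-th class with symbol $z$ to $(j,z)$, ignore all other elements, and apply $g$ to the image. Images preserve unions, so this gives $k!$ monotone submodular objectives. We call them the *order test* on these classes.

If we choose one element per class and all symbols are equal, every objective of the test equals $1$. If the symbols are pairwise distinct, some objective is less than $\alpha_0$.

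### 2.2 What order cannot destroy

For an order-invariant function, a set with at most one element per row is described by the word that lists its columns in row order. In the next lemma, $J$ is a subset of a perfect row that comes after all the others.

**Lemma 6.** *Let $f(w,J)\in[0,1]$ be defined for all words $w$ over $[p]$ and all $J\subseteq[p]$. Assume:*

- (a) *for every word $w$, the value $f(w',J)$ is a monotone submodular function of the pair consisting of $J$ and the set of positions of $w$ that form the subword $w'$;*
- (b) *$f(wj,\emptyset)=f(w,\{j\})$ for every word $w$ and letter $j$;*
- (c) *$f(\text{empty word},[p])=1$.*

*Then $f(12\cdots p,\emptyset)\ge5/9$.*

*Proof.* Give each time $t\in(0,p]$ the letter $j=\lceil t\rceil$. We use three independent random objects.

- $L$ is a Poisson process of rate $1$, read as a word from left to right. Its prefix $L_t$ consists of the points before $t$.
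- $U$ is a Poisson process of rate $2$, read from right to left. Its prefix $U_t$ consists of the points after $t$.
- $J_t=\{i:\theta_i>t\}$, where the $\theta_i$ are independent and uniform in $(i-1,i]$.

Let $\lambda=\mathbb Ef(L,\emptyset)$. By (a), $f(1^{c_1}\cdots p^{c_p},\emptyset)$ is concave in each $c_i$. In $L$ these counts are independent with mean $1$, so Jensen's inequality gives $\lambda\le f(12\cdots p,\emptyset)$.

With $j=\lceil t\rceil$, define
$$\begin{aligned}
a(t)&=\mathbb E[f(L_tj,\emptyset)-f(L_t,\emptyset)],\\
b(t)&=\mathbb E[f(L_tj,J_t)-f(L_t,J_t)],\\
c(t)&=\mathbb E[f(LU_tj,\emptyset)-f(LU_t,\emptyset)].
\end{aligned}$$
Building $L$ point by point shows $\int_0^pa\le\lambda$. Building $U$ shows $2\int_0^pc=\mathbb Ef(LU,\emptyset)-\lambda\le1-\lambda$. Let $B=\int_0^pb$.

First we replace the perfect row by $L$ from left to right. The quantity $\mathbb Ef(L_t,J_t)$ moves from $1$ to $\lambda$. For non-integer $t$, by (a) and (b),
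$$\frac d{dt}\mathbb Ef(L_t,J_t)=b(t)-\mathbb E\big[f(L_t,J_t\cup\{j\})-f(L_t,J_t\setminus\{j\})\big]\ge b(t)-a(t).$$
Integrating gives $B\le2\lambda-1$.

Next we add $U$ and the perfect row to $L$, from right to left. As $t$ decreases from $p$ to $0$, the quantity $\mathbb Ef(LU_t,J_t)$ moves from $\lambda$ to $1$. New letters of $U$ contribute at rate at most $2b(t)$, by (a), because $L_t$ is a subword of $LU_t$. New members of $J_t$ contribute at rate at most $c(t)$, by (a) and (b). Hence
$$1-\lambda\le2B+\frac{1-\lambda}2 .$$
Combining the two bounds gives $(1-\lambda)/4\le2\lambda-1$, that is, $\lambda\ge5/9$. $\square$

## 3 From ordered instances to lower bounds and algorithms

### 3.1 The lower bound for value oracles

The order tests will force a good set to consist largely of a few pieces of codewords. One further objective then penalizes every codeword except a hidden one.

**The ground set.** Let $d\ge1$, let $p=10^5k^4d$, and let $q>p$ be prime. We regard the *positions* $[p]$ as elements of $\mathbb F_q$, and we order $\mathbb F_q$ arbitrarily. All polynomials below are symmetric, have coefficients in $\mathbb F_q$, and have degree at most $d$ in each variable.

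The elements are the pairs $(i,G)$, where $i\in[p]$ and $G$ is a polynomial in $k-1$ variables. Thus $n=p\,q^{\binom{d+k-1}{k-1}}$. The budget is $p$. Each polynomial $P$ in $k$ variables defines a *codeword*
$$O_P=\{(i,P(i,\cdot)):i\in[p]\}.$$
Since $p>d$, these are distinct. Their number is
$$q^{\binom{d+k}k}=(n/p)^{1+d/k}\ge n^{d/(2k)}.\tag{3}$$

Call $(i,G)$ and $(i',G')$ *adjacent* if $i\ne i'$ and $G(i',\cdot)=G'(i,\cdot)$ as polynomials. A clique has at most one element per position, so every codeword is a maximal clique.

**Lemma 7.** *The common neighbors of two distinct non-adjacent elements occupy at most $d$ positions. Consequently, two distinct maximal cliques share at most $d$ elements.*

*Proof.* Let $(\ell,H)$ be a common neighbor of $(i,G)$ and $(i',G')$. If $i\ne i'$, then
$$G(i',\ell,\cdot)=H(i,i',\cdot)=G'(i,\ell,\cdot).$$
So the non-zero polynomial $G(i',X,\cdot)-G'(i,X,\cdot)$ vanishes identically at $X=\ell$. This happens for at most $d$ values of $\ell$. If $i=i'$, the same argument applies to $G(X,\cdot)-G'(X,\cdot)$.

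The union of two distinct maximal cliques contains a non-adjacent pair. Their intersection consists of common neighbors of this pair. $\square$

**The visible objectives.** For each position we include the objective that equals $1$ if the set meets that position, and $0$ otherwise. For each $k$-set $I$ of positions we include the order test on these positions, in which $(i,G)$ carries the symbol $G(I\setminus\{i\})$. Every codeword has value $1$ in all of these objectives.

**Lemma 8.** *Suppose that $|S|\le p$ and that all visible objectives are at least $\alpha_0$ on $S$. Then some $8k^2$ or fewer maximal cliques cover all but at most $p/2$ elements of $S$.*

*Proof.* The set $S$ has exactly one element $(i,G_i)$ in each position. It suffices to find a clique of size at least $p/(8k^2)$ in every $W\subseteq S$ with $w=|W|\ge p/2$. We can then remove such cliques repeatedly and extend each to a maximal clique.

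Choose $k$ distinct elements of $W$ at random, and let $I$ be their positions. By the order test, two of them carry the same symbol.

Condition on two of the choices, at positions $i$ and $i'$, and suppose that they are non-adjacent. Their symbols agree only if the other $k-2$ positions form a zero of the non-zero polynomial $G_i(i',\cdot)-G_{i'}(i,\cdot)$. Substituting one variable at a time shows that this has probability at most $kd/(w-k)$. If $\gamma$ is the edge density of $W$, then
$$1\le\binom k2\Big(\gamma+\frac{kd}{w-k}\Big).$$
By the choice of $p$, the average degree in $W$ is at least $w/k^2$. So $W$ has an induced subgraph $W'$ of minimum degree at least $w/(2k^2)$.

The graph $W'$ has no independent set of size $4k^2$. Indeed, by Lemma 7 the neighborhoods of its members would cover at least $2w-8k^4d>w$ vertices.

Take a maximum independent set of $W'$ and a member $v$ of it. By Lemma 7, at least
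$$\frac w{2k^2}-4k^2d\ge\frac p{8k^2}$$
neighbors of $v$ in $W'$ are adjacent to no other member. They form a clique, since otherwise two of them could replace $v$ and enlarge the independent set. $\square$

**The hidden objective.** Let $b=p/(80k^2)$ and $t=320k^2$, so that $dt\le b$. For a family $J$ of at most $t$ maximal cliques, define
$$c(S,J)=\Big|S\cup\bigcup J\Big|-\sum_{A\in J}(|A|-b).$$
By Lemma 7, $0\le\sum_{A\in J}|A|-|\bigcup J|\le d|J|^2/2\le b|J|/2$. Therefore
$$\Big|S\setminus\bigcup J\Big|+\frac{b|J|}2\le c(S,J)\le\Big|S\setminus\bigcup J\Big|+b|J|.\tag{4}$$
For any family $\mathcal D$ of maximal cliques, let
$$f_{\mathcal D}(S)=\min\Big\{1,\ \frac1p\min_{J\subseteq\mathcal D,\ |J|\le t}c(S,J)\Big\}.$$

**Lemma 9.** *The function $f_{\mathcal D}$ is non-negative, monotone and submodular. If $O_P\notin\mathcal D$, then $f_{\mathcal D}(O_P)=1$.*

*Proof.* Monotonicity is clear, and non-negativity follows from (4). Consider two sets $S$ and $S'$. If either has value $1$, the submodular inequality follows from monotonicity.

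Otherwise let $J$ and $J'$ attain their minima. By (4), both have fewer than $2p/b=t/2$ members, so $J\cup J'$ is admissible. As a function of the pair $(S,J)$, $c$ is a coverage function plus a modular function. Hence
$$c(S,J)+c(S',J')\ge c(S\cup S',J\cup J')+c(S\cap S',J\cap J'),$$
which proves submodularity.

Finally, if $O_P\notin J$, then Lemma 7 and (4) give $c(O_P,J)\ge p-d|J|+b|J|/2\ge p$. $\square$

*Proof of Theorem 1.* Let $\mathcal C$ be the family of all maximal cliques. The *null instance* consists of the visible objectives and $f_{\mathcal C}$. No feasible set reaches $\alpha_0$ in all of them. Indeed, if $S$ passes the visible objectives, then Lemma 8 and (4) give
$$f_{\mathcal C}(S)\le\frac12+\frac{8k^2b}p=0.6.$$
The instance $\mathcal I_P$ uses $f_{\mathcal C\setminus\{O_P\}}$ in place of $f_{\mathcal C}$. It satisfies the promise by Lemma 9.

For each set $S$, fix an admissible $J(S)\subseteq\mathcal C$ that minimizes $c(S,J)$. The null instance and $\mathcal I_P$ agree on $S$ unless $O_P\in J(S)$.

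Fix the random bits of an algorithm that makes at most $R$ queries. Run it on the null instance, stopping it if it exceeds this bound. Its queries and its output involve at most $t(R+1)$ cliques through the families $J(S)$. For every other codeword $O_P$, it behaves in the same way on $\mathcal I_P$ and fails. Averaging over $P$ and the random bits, (3) shows that success probability $1/2$ requires
$$R+1\ge n^{d/(2k)}/(2t).$$

There are at most $3p^k$ objectives. Given $m$, take the largest $d$ with $3p^k\le m$, and repeat objectives if necessary. Then $d=\Theta(m^{1/k})$, and the theorem holds with $c=1/(2k)$. Varying $q$ gives infinitely many values of $n$. $\square$

### 3.2 The lower bound for explicit functions

We use two known results on binary constraint satisfaction problems (2-CSPs) with $v$ variables and alphabet $\Sigma$. An instance is *$r$-list satisfiable* if each variable can be given a list of at most $r$ values so that every constraint is satisfied by some pair from its two lists.

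- For every $r$, it is W[1]-hard with parameter $v$ to distinguish satisfiable instances from those that are not $r$-list satisfiable (Guruswami, Ren and Sandeep [12]).
- Under ETH, for every $\delta>0$ there is a $C$ with the following property. For instances with $O(v)$ constraints, no algorithm running in time $|\Sigma|^{O(v/\log^Cv)}$ distinguishes satisfiable instances from those in which every assignment satisfies at most a $\delta$ fraction of the constraints (Bafna, Karthik and Minzer [2]).

*Proof of Theorem 2.* Let $E$ be the set of constraints. Create one class per constraint, with one element for each satisfying pair. The budget is $|E|$, and one objective per class forces the set to meet that class.

For a variable $x$, we apply order tests to $k$-sets of constraints that contain $x$. The symbol of an element is the value it gives to $x$. A satisfying assignment yields a set on which all objectives equal $1$. Conversely, let $S$ be a feasible set on which all objectives are at least $\alpha_0$. Then $S$ picks exactly one satisfying pair for each constraint.

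For the first claim, merge parallel constraints and test all such $k$-sets. Then $m$ is bounded by a function of $v$. The set $S$ gives each variable fewer than $k$ distinct values, so the instance is $(k-1)$-list satisfiable.

For the second claim, suppose that $x$ occurs in $D$ constraints. On these constraints build a graph of bounded degree in which any two disjoint sets of at least $D/(32k)$ vertices are joined by an edge. Explicit expanders have this property [13], and for small $D$ we use a complete graph. We test only the paths with $k$ vertices in this graph. Then $m=O(v)$ and $n=O(v|\Sigma|^2)$.

Call a value *popular* for $x$ if $S$ gives it to $x$ in at least $D/(16k)$ constraints. We claim that fewer than $D/4$ constraints give $x$ an unpopular value.

Suppose otherwise. Grouping unpopular values greedily, we obtain sets of constraints $B_1,\dots,B_k$ with sizes in $[D/(16k),D/(8k))$ that use pairwise disjoint sets of values. By induction and expansion, at least $D/(32k)$ vertices of $B_j$ end a path that visits $B_1,\dots,B_j$ in order. So some tested path carries $k$ distinct symbols, a contradiction.

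It follows that at least half of all constraints give popular values to both of their variables. Each variable has at most $16k$ popular values. Choosing one of them at random for each variable satisfies at least a $1/(512k^2)$ fraction of the constraints in expectation.

Take $\delta=1/(1024k^2)$. Running an $\alpha_0$-approximation and checking its output distinguishes the two cases. Since $n\le|\Sigma|^{O(\log v)}$, a running time of $n^{O(m/\log^{C+1}m)}$ would contradict ETH. $\square$

### 3.3 The algorithm for ratio 5/9

For an absolute constant $C$ and $p\ge Cm\ln^3(2m)$, a ratio above $5/9$ is attainable in randomized polynomial time [20, Theorem 5]. We may therefore assume that $p$ is bounded by a function of $m$. Truncate every objective at $1$, and write $O=\{o_1,\dots,o_p\}$, with repetitions if needed.

We first need a finite form of Lemma 6. For all $p$ and $\epsilon$ there is an $M\ge p$ with the following property. If $f$ takes values in $[0,1]$ on words of length at most $M$, and the linear constraints (a)–(c) hold up to $2/M$, then $f(12\cdots p,\emptyset)\ge5/9-\epsilon$. Otherwise a pointwise convergent subsequence of counterexamples would contradict Lemma 6. For each $M$ the property is decided by a linear program, so a suitable $M$ is computable.

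Let $\bar f_i$ be $f_i$ rounded down to a multiple of $1/M$. The *type* of an element $e$ over a set $X$ is the list of values $\bar f_i(S\cup\{e\})$ for all $i\in[m]$ and $S\subseteq X$.

**Algorithm 1** Branching on types

```
1: for t = 1 to pT do
2:     partition N by type over {e_1, ..., e_{t-1}}
3:     branch over the parts, and let e_t be any element of the chosen part
4: end for
5: in every branch, try all subsets of {e_1, ..., e_{pT}} of size at most p
6: return the set that maximizes min_i f_i
```

The number $T$ is chosen below as a computable function of $m$, $p$ and $M$. The number of branches is then bounded independently of $n$.

*Proof of Theorem 3.* Split the sequence into $T$ blocks of length $p$, and let $d_{z,j}$ be the $j$-th element of block $z$. In some branch, every $d_{z,j}$ has the same type as $o_j$ over the elements that precede it. Fix this branch.

Color each $M$-set of blocks $z_1<\dots<z_M$ by the list of values
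$$\bar f_i\big(\{d_{z_a,j}:(a,j)\in X\}\cup\{o_j:j\in J\}\big),\qquad i\in[m],\quad X\subseteq[M]\times[p],\quad J\subseteq[p].$$
By Ramsey's theorem, for large $T$ there are $2M$ blocks all of whose $M$-subsets have the same color. Call the first $M$ of these blocks *good*.

For a word $w=j_1\cdots j_\ell$ with $\ell\le M$ and good blocks $z_1<\dots<z_\ell$, put
$$f^{(i)}(w,J)=\bar f_i\big(\{d_{z_1,j_1},\dots,d_{z_\ell,j_\ell}\}\cup\{o_j:j\in J\}\big).$$
This does not depend on the choice of blocks, because any choice extends to an $M$-set by appending the last $M-\ell$ of the $2M$ blocks.

Each $f^{(i)}$ satisfies (a) up to $2/M$, since $f_i$ is monotone and submodular. It satisfies (b) by the choice of branch, and (c) by the promise. Hence, for good blocks $z_1<\dots<z_p$, the single set $\{d_{z_1,1},\dots,d_{z_p,p}\}$ has value at least $5/9-\epsilon$ in every objective. $\square$

## 4 A logarithmic potential for the relaxation

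We now prove Theorem 4 with error $O(\epsilon)$ for $\epsilon\le1/20$. Rescaling $\epsilon$ then gives the statement. The process of [7] keeps weights on the objectives and obtains a direction from a weighted sum of all gradients. We instead sample one objective per step, and we learn the direction from a few sampled coordinates of its gradient.

### 4.1 The template

Let $P'=(1-\epsilon)P+\epsilon\mathbf u$ and $\mathbf o=(1-\epsilon)\mathbf x^*+\epsilon\mathbf u$. All points of $P'\subseteq P$ have coordinates in $[\epsilon/n,1]$.

Let $R(\mathbf y)$ contain each $j$ independently with probability $1-e^{-y_j}$, and let $\hat F_i(\mathbf y)=\mathbb Ef_i(R(\mathbf y))$. Then $\hat F_i\le F_i$ and $\partial_j\hat F_i(\mathbf y)=\mathbb Ef_i(j\mid R(\mathbf y))$. At the point $\mathbf y$, the *slack* of a direction $\mathbf x$ is
$$s_i(\mathbf y,\mathbf x)=\mathbf x\cdot\nabla\hat F_i(\mathbf y)+\hat F_i(\mathbf y)-1$$
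for a submodular objective, and $s_i(\mathbf y,\mathbf x)=g_i(\mathbf x)-1$ for a concave one. Set $K=\lceil\log_2(1/\epsilon)\rceil+1$ and $\eta=\epsilon/K^2$. The next lemma is proved in Sections 4.2 and 4.3.

**Lemma 10.** *Given $i$, $\mathbf y\in[0,1]^n$ and $\mathbf x\in P'$, a randomized probe with $O(K\log^2(n/\epsilon))$ value queries returns $\mathbf c\ge0$ with $\|\mathbf c\|_1\le K$ and a number $U\in[-1,K]$, such that*
$$\text{(i) }\ \mathbb E\Big[U+\sum_jc_j\Big(\frac{o_j}{x_j}-1\Big)\Big]\ge-7\epsilon,\qquad\text{(ii) }\ \mathbb EU\le s_i(\mathbf y,\mathbf x)+2\epsilon.$$

Objectives are chosen by the bandit algorithm Exp3.P [1]. Consider $m+1$ arms, $T$ rounds and adaptively chosen losses in $[0,1]$. With probability at least $1-\delta$, its total loss exceeds that of the best arm by $O(\sqrt{mT\log(m/\delta)})$ [4, Theorem 3.2]. We rescale the losses from $[-1,K]$, and we add a dummy arm whose probe returns $\mathbf c=0$ and $U=0$.

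For a sufficiently large constant $C$, let
$$\delta=\frac\epsilon K,\qquad T=\Big\lceil\frac{CK^2}{\epsilon^2}\Big(n\ln\frac n\epsilon+m\ln\frac m\delta\Big)\Big\rceil,\qquad\sigma=\frac{1-\epsilon}T.$$
Let $\beta_{t,i}=(1-\sigma)^{T-1-t}$ for submodular objectives, and $\beta_{t,i}=1$ for the other arms.

**Algorithm 2** Many submodular and concave objectives

```
1: y_0 = 0;  x_0 = argmax { sum_j ln z_j : z in P' }
2: for t = 0 to T-1 do
3:     Exp3.P chooses an arm i
4:     (c, U) = beta_{t,i} * Probe(i, y_t, x_t);  report the loss U
5:     y_{t+1} = y_t + x_t / T
6:     x_{t+1} = argmax { sum_j [ ln z_j - (1 - eta c_j) z_j / x_{t,j} ] : z in P' }
7: end for
8: return y_T
```

**Lemma 11.** *The vectors $\mathbf c_t$ of line 4 always satisfy $\sum_t\sum_jc_{t,j}(o_j/x_{t,j}-1)\le2\epsilon T$.*

*Proof.* Let $\Phi(\mathbf x)=\sum_j(o_j/x_j+\ln x_j)$, and consider a step from $\mathbf x$ to $\mathbf x'$. First-order optimality in line 6, in the direction of $\mathbf o$, gives
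$$\sum_j\frac{o_j}{x'_j}-n\le\sum_j(1-\eta c_j)\frac{o_j}{x_j}-\sum_j(1-\eta c_j)\frac{x'_j}{x_j}.$$
Apply $r\ge1+\ln r$ to each term of the last sum. Then use $-\ln(1-a)\le a+a^2$ for $0\le a\le1/2$, together with $\sum_j(\eta c_j)^2\le\eta\epsilon$. This yields
$$\Phi(\mathbf x')\le\Phi(\mathbf x)-\eta\sum_jc_j\Big(\frac{o_j}{x_j}-1\Big)+\eta\epsilon.$$
Optimality in line 1 gives $\sum_jo_j/x_{0,j}\le n$, so $\Phi(\mathbf x_0)\le n$. Also $\Phi\ge\sum_j(1+\ln o_j)\ge n-n\ln(n/\epsilon)$ everywhere. The sum in the lemma is therefore at most $n\ln(n/\epsilon)/\eta+\epsilon T\le2\epsilon T$. $\square$

*Remark.* Only first-order optimality was used, and an additive error of $\eta\epsilon$ in it changes only the constants. The objectives in lines 1 and 6 have $\mathrm{poly}(n/\epsilon)$ smoothness on $P'$. The Frank–Wolfe method therefore reaches this accuracy with polynomially many linear optimizations and no value queries.

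*Proof of Theorem 4.* Let $X$ be the total reported loss. Lemma 10(i) and Lemma 11 give $\mathbb EX\ge-9\epsilon T$.

For the analysis, imagine that every arm is probed independently in every round. We apply the regret bound, Lemma 10(ii) and Azuma's inequality. With probability at least $1-2\delta$,
$$X\le\epsilon T\qquad\text{and}\qquad X\le\sum_t\beta_{t,i}\,s_i(\mathbf y_t,\mathbf x_t)+4\epsilon T\quad\text{for all }i.$$
The first inequality is the comparison with the dummy arm.

Since $X\le KT$ always, $\mathbb E\max\{X,0\}\le3\epsilon T$. Hence $\mathbb E\max\{-X,0\}\le12\epsilon T$, and Markov's inequality gives $X\ge-120\epsilon T$ with probability at least $0.9$. So, with probability at least $2/3$,
$$\sum_t\beta_{t,i}\,s_i(\mathbf y_t,\mathbf x_t)\ge-124\epsilon T\quad\text{for all }i.\tag{5}$$

The output is the average of the points $\mathbf x_t$, so it lies in $P$. For a concave objective, (5) and Jensen's inequality give $g_i(\mathbf y_T)\ge1-124\epsilon$.

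For a submodular objective, note that $R(\mathbf y+\mathbf z)$ is the union of independent sets $R(\mathbf y)$ and $R(\mathbf z)$. Keeping only the outcomes with $|R(\mathbf z)|=1$ gives
$$\hat F_i(\mathbf y+\mathbf z)-\hat F_i(\mathbf y)\ge e^{-\|\mathbf z\|_1}\,\mathbf z\cdot\nabla\hat F_i(\mathbf y).$$
Since $\|\mathbf x_t/T\|_1\le\epsilon$, it follows that
$$1-\hat F_i(\mathbf y_{t+1})\le(1-\sigma)\big(1-\hat F_i(\mathbf y_t)\big)-\sigma s_i(\mathbf y_t,\mathbf x_t).$$
Unrolling this and using (5), we get $1-\hat F_i(\mathbf y_T)\le e^{-(1-\epsilon)}+124\epsilon$. The algorithm makes $T$ probes, which gives the query bound. $\square$

### 4.2 Probes for submodular functions

Draw $R=R(\mathbf y)$. Conditionally on $R$, we prove (i) together with
$$\mathbb EU\le\sum_jx_jf(j\mid R)+f(R)-1+2\epsilon.\tag{6}$$
Averaging (6) over $R$ gives (ii). If $f(R)\ge1$, we return $\mathbf c=0$ and $U=0$. Assume from now on that $f(R)<1$.

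Let $a_j=\min\{f(j\mid R),n/\epsilon\}$ and $\rho=\mathbf a\cdot\mathbf x$. Then
$$\mathbf a\cdot\mathbf o\ge1-f(R)-\epsilon.\tag{7}$$
If some marginal is capped, this holds because $o_j\ge\epsilon/n$. Otherwise it follows from $\sum_jx^*_jf(j\mid R)\ge F(\mathbf x^*)-f(R)$.

**Sampling.** Draw a Poisson process on $N\times(0,n/\epsilon]$ with intensity $x_j$ on line $j$. A point $(j,\theta)$ is a *hit* if $\theta\le a_j$. The number $H$ of hits is Poisson with mean $\rho$. We find the hits by group testing.

Divide $(0,n/\epsilon]$ into $B=O(\log(n/\epsilon))$ bands. The first is $(0,1/n]$ and the others have the form $(r,2r]$, with the last one clipped. Fix a binary tree with leaves $N$ and $L=O(\log(2n))$ levels.

For a band with lower endpoint $r$ and a tree node, let $W$ be the set of elements below the node that have a point in the band. Call this band–node pair *live* if $f(W\mid R)>r$, and let $Z$ be the number of live pairs. Every hit makes its leaf live, and parents of live nodes are live. A top-down search therefore finds all hits with $O(B+Z)$ queries.

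Give a point $(j,\theta)$ the weight $\min\{1,a_j/r\}$, where $r$ is the lower endpoint of its band. Points in the first band get weight $1$. Let $Y$ be the total weight. By subadditivity, the points of a live pair have total weight at least $1$, so $Z\le LY$. Moreover $\mathbb EY\le1+B\rho$. Since the weights lie in $[0,1]$, we have $\mathbb Ee^Y\le e^{2\mathbb EY}$. With
$$Z_0=L\big(2+2B(K+1)+\ln(1/\epsilon)\big),$$
it follows that $\Pr[Z>Z_0]\le\epsilon$ whenever $\rho\le K+1$.

**Output.** Define the events
$$\mathcal E_0=\{Z\le Z_0,\ H<K\},\qquad\mathcal E_1=\{Z\le Z_0+L,\ H\le K\}.$$
We stop the search once it has found more than $Z_0+L$ live pairs, in which case neither event holds. This gives the query bound. Let $c_j$ be the number of hits on line $j$ if $\mathcal E_1$ holds, and $0$ otherwise. Let $U=\|\mathbf c\|_1-(1-f(R))\mathbf 1_{\mathcal E_0}$.

**Analysis.** Adding one point to a configuration in $\mathcal E_0$ gives a configuration in $\mathcal E_1$. By the Mecke formula for Poisson processes,
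$$\mathbb Ec_j=x_j\int_0^{a_j}\Pr[\mathcal E_1\text{ holds after adding }(j,\theta)]\,d\theta\ge x_ja_j\Pr[\mathcal E_0].$$
Together with (7), this proves (i).

For (6), if $\rho>K+1$ then $U\le K\le\rho-1$. Otherwise let $\kappa=\Pr[H<K]$. Then $\mathbb E\|\mathbf c\|_1\le\mathbb E[H\mathbf 1_{H\le K}]=\kappa\rho$ and $\Pr[\mathcal E_0]\ge\kappa-\epsilon$. Hence
$$\mathbb EU\le\kappa\,(\rho+f(R)-1)+\epsilon.$$
If the bracket is non-negative, (6) follows. Otherwise it lies in $[-1,0)$ and $\rho<1$. In that case $\kappa\ge1-1/K!\ge1-\epsilon$, and (6) follows again.

### 4.3 Probes for concave functions

If $g(\mathbf x)\ge1$, return $\mathbf c=0$ and $U=0$. Otherwise let $U=g(\mathbf x)-1$. In both cases (ii) holds, and it remains to construct $\mathbf c$ in the second case.

Draw $z_j$ independently and uniformly from $[(1-2\epsilon)x_j,(1-\epsilon)x_j]$. Put $\lambda=\epsilon^3/n^3$, and define
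$$\mathbf z^\ell=\mathbf z+\lambda(x_1,\dots,x_\ell,0,\dots,0),\qquad a_\ell=\frac{g(\mathbf z^\ell)-g(\mathbf z^{\ell-1})}\lambda\ge0.$$
Since $\mathbf z^n\le(1+2\lambda)\mathbf z\le\mathbf x$, concavity and non-negativity give $\sum_\ell a_\ell\le2g(\mathbf z)\le2$.

Draw a uniform threshold in $(0,2]$ and locate it among the prefix sums of the $a_\ell$ by binary search. This takes $O(\log(2n))$ queries and selects $\ell$ with probability $a_\ell/2$. Return $\mathbf c=2\mathbf e_\ell$, or $\mathbf c=0$ if the threshold exceeds the total.

At every point $\mathbf w$ of differentiability with $\mathbf x/2\le\mathbf w\le\mathbf x$, we have $\nabla g(\mathbf w)\ge0$ and $\mathbf x\cdot\nabla g(\mathbf w)\le2g(\mathbf w)\le2$. Now $\mathbb Ec_\ell$ is the expectation of $x_\ell\,\partial_\ell g$ at a uniform point of the segment from $\mathbf z^{\ell-1}$ to $\mathbf z^\ell$. The law of that point is within total variation distance $n\lambda/\epsilon=\epsilon^2/n^2$ of the law of $\mathbf z$.

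Let $\mathbf v=\mathbb E\nabla g(\mathbf z)$. Then $|\mathbb Ec_\ell-x_\ell v_\ell|\le2\epsilon^2/n^2$. Since $|o_\ell/x_\ell-1|\le n/\epsilon$,
$$\mathbb E\sum_\ell c_\ell\Big(\frac{o_\ell}{x_\ell}-1\Big)\ge\mathbf v\cdot(\mathbf o-\mathbf x)-2\epsilon.$$
Finally, concavity gives
$$1-\epsilon\le g(\mathbf o)\le\mathbb E\big[g(\mathbf z)+\nabla g(\mathbf z)\cdot(\mathbf o-\mathbf z)\big]\le g(\mathbf x)+\mathbf v\cdot(\mathbf o-\mathbf x)+4\epsilon.$$
The last two inequalities prove (i). This completes the proofs of Lemma 10 and Theorem 4. $\square$

## References

[1] Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1), 2002.

[2] Mitali Bafna, Karthik C. S., and Dor Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. In *STOC*, 2025.

[3] Maria-Florina Balcan and Nicholas J. A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 47(3), 2018.

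[4] Sébastien Bubeck and Nicolò Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012.

[5] Gruia Călinescu, Chandra Chekuri, Martin Pál, and Jan Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.

[6] Gruia Călinescu, Chandra Chekuri, Martin Pál, and Jan Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6), 2011.

[7] Chandra Chekuri, T.S. Jayram, and Jan Vondrák. On multiplicative weight updates for concave and submodular function maximization. In *ITCS*, 2015.

[8] Chandra Chekuri, Jan Vondrák, and Rico Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010. See also arXiv:0909.4348.

[9] Kenneth L. Clarkson, Elad Hazan, and David P. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 59(5), 2012.

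[10] Paul Erdős and Richard Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*, 1952.

[11] Uriel Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[12] Venkatesan Guruswami, Xuandi Ren, and Sai Sandeep. Baby PIH: Parameterized inapproximability of Min CSP. In *CCC*, 2024.

[13] Shlomo Hoory, Nathan Linial, and Avi Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43(4), 2006.

[14] Nitish Korula, Vahab Mirrokni, and Morteza Zadimoghaddam. Online submodular welfare maximization: Greedy beats 1/2 in random order. In *STOC*, 2015.

[15] Andreas Krause, H. Brendan McMahan, Carlos Guestrin, and Anupam Gupta. Robust submodular observation selection. *J. Mach. Learn. Res.*, 9, 2008.

[16] Binghui Peng and Aviad Rubinstein. A near linear query lower bound for submodular maximization. In *ICML*, 2025.

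[17] Ran Raz and Shmuel Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.

[18] Fabian Spaeh and Atsushi Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.

[19] Tatsuya Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

[20] Rajan Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. In *NeurIPS*, 2018. arXiv:1711.06428.

[21] Jan Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 42(1), 2013.

[22] Chen-Yu Wei and Haipeng Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.
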